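# Approximating the 0/1 Knapsack Problem and its minimization version by sorting and feasibility tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy Algorithms for the 0/1 Knapsack Problem and its minimization version know the profits, but need the weights only to sort the items and to test sets for feasibility. We ask how many tests an algorithm of this kind needs in order to be $\varepsilon$-approximate. Suppose that the $n$ items are sorted both by weight and by profit per weight, and that each item fits into the knapsack. We show that $O(\log\log n)+2^{O(1/\sqrt\varepsilon)}$ tests suffice for maximization and $O(\log n)+2^{O(1/\sqrt\varepsilon)}$ for minimization. For small $\varepsilon$ and $n\ge 1/\sqrt\varepsilon$, both bounds are optimal up to the constants in the $O$-terms, even for randomized algorithms. Only tests are counted, not the computation between them.

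*Keywords:* 0/1 Knapsack Problem; Minimization Knapsack Problem; Approximation; Oracle algorithms

## 1. Introduction

An instance of the 0/1 Knapsack Problem (KP) consists of a capacity $c\in\mathbb N$ and $n$ items with weights $w_i\in\mathbb N$ and profits $p_i\in\mathbb N$. For a set $S$ of items we write $w(S)$ and $p(S)$ for its total weight and profit.

**KP**
$$\max\ p(S)\qquad\text{s.t.}\quad w(S)\le c .$$

Throughout, instances satisfy the usual conditions
$$w_i\le c\quad(i=1,\dots,n),\qquad \sum_{i=1}^n w_i>c. \tag{1}$$
With $d:=\sum_i w_i-c$, passing to complements gives the Minimization Knapsack Problem.

**MinKP**
$$\min\ p(S)\qquad\text{s.t.}\quad w(S)\ge d .$$

A feasible solution of either problem is *$\varepsilon$-approximate* if its profit differs from the optimal value $z^*$ of that problem by at most $\varepsilon z^*$.

Güntzer and Jungnickel [2] showed that their algorithm MinGreedy is $\frac12$-approximate for KP and 1-approximate for MinKP. MinGreedy uses two sortings, one by profit per weight and one by weight. Beyond these, its choice of a solution depends on the weights only through the feasibility of certain sets. The fully polynomial schemes [6,8], in contrast, compare the weights of partial solutions with each other. We study how much accuracy can be reached with the means of MinGreedy alone.

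A *sort-and-test algorithm* receives $\varepsilon$, the profits and the two sortings, with ties broken arbitrarily. It does not receive the weights or the capacity. In a *test* it names a set $S$ and learns whether $w(S)\le c$. By naming the complement it can also learn whether $w(S)\ge d$. Tests may depend on earlier answers.

## 2. Summary of test complexities

Table 1 compares known methods with the algorithms of this paper, which are set in italics. All constants in $O$-terms are absolute.

**Table 1.** Approximation ratios and numbers of tests

| Algorithm | Sortings | KP | MinKP | Tests |
|---|---|---|---|---|
| Greedy, see [2] | $p/w$ | $1/2$ | $\infty$ | $O(n)$ |
| MinGreedy [2] | both | $1/2$ | $1$ | $O(n)$ |
| Sahni's scheme [12] | $p/w$ | $\varepsilon$ | – | $n^{O(1/\varepsilon)}$ |
| Enumeration after item reduction as in [6,8] | both | $\varepsilon$ | $\varepsilon$ | $O(\log n)+2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ |
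| *SortTest for KP* | both | $\varepsilon$ | – | $O(\log\log n)+2^{O(1/\sqrt\varepsilon)}$ |
| *SortTest for both versions* | both | $\varepsilon$ | $\varepsilon$ | $O(\log n)+2^{O(1/\sqrt\varepsilon)}$ |
| *Variant of SortTest* | $w$ | $\varepsilon$ | $\varepsilon$ | $n^{O(1)}2^{O(1/\sqrt\varepsilon)}$ |

Theorem 3 shows that each term in the two bounds for SortTest is necessary. Thus the two versions behave alike with respect to $\varepsilon$, while minimization is exponentially harder with respect to $n$. Our constants are large, and we make no claim about computing time.

Lower bounds for oracle algorithms and their application to knapsack problems go back to [3,4]. Approximation with dominance tests in addition to feasibility tests is studied in [7,13]. If no sorting is given, Messana et al. [11] prove that a deterministic algorithm for KP needs $\Omega(n^{1/\varepsilon})$ tests. We know of no earlier bound for sort-and-test algorithms that is subexponential in $1/\varepsilon$.

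Several ingredients below are known. The treatment of small and large items follows [6,8]. Checking a hypothesis on a small certificate is a method from learning theory [5], as is choosing a central hypothesis for a threshold function [9]. Hiding one feasible set is the standard device for oracle lower bounds. The main new step is Lemma 1, which constructs the certificate.

## 3. An approximate algorithm for a fixed profile

Suppose that the profits are rounded down to multiples of about $\varepsilon z^*$. The nonzero rounded profits of an optimal solution then form a partition of an integer of size $O(1/\varepsilon)$, and there are only $2^{O(1/\sqrt\varepsilon)}$ such partitions. However, every item of the solution can incur an error of about $\varepsilon z^*$. In this section we show how to recover all but a constant number of these errors.

Let a set $U$ of $r$ items be divided into classes $U_1,\dots,U_q$, and let integers $1\le m_j\le|U_j|$ be given. A *selection* is a set with exactly $m_j$ items from each $U_j$. We put
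$$P:=\prod_{j=1}^q(m_j+1).$$
The items are numbered class by class. A pair $(w,c)\in\mathbb R^U\times\mathbb R$ is *monotone* if $w$ is nondecreasing within each class. In this section all signs are arbitrary. A selection $S$ is *feasible for* $(w,c)$ if $w(S)\le c$. Two pairs *agree* on $S$ if it is feasible for both or for neither.

A *swap* replaces an item of a selection by an unselected item of the same class. Swaps are *disjoint* if they have no item in common. For a set $E$ of disjoint swaps applicable to $S$, we denote the resulting selection by $S+E$ and put $w(E):=w(S+E)-w(S)$.

**Lemma 1.** *Let $C:=10^4$. For every monotone pair $(v,\theta)$ there is a family $Q(v,\theta)$ of $(rP)^{O(1)}$ selections with the following property. If a monotone pair $(w,c)$ agrees with $(v,\theta)$ on this family, then every selection feasible for $(w,c)$ can be made feasible for $(v,\theta)$ by fewer than $C$ swaps.*

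The idea is to round selections on finer and finer grids until rounding hardly changes their $v$-weight. On the last grid that fails, some selection admits many small swaps. These serve as a ruler with which other weight changes can be measured. A finer grid leaves more selections to check, but its ruler is precise enough to check them in correspondingly more pieces.

**Proof.** The family constructed below depends only on $(v,\theta)$. Let $(w,c)$ be a monotone pair that agrees with $(v,\theta)$ on it.

*Step 1: Frames.* Let $L$ consist of the first $m_j$ items of each class, and let $\mu_j$ be the $v$-weight of the $m_j$th item of $U_j$. We put $L$ into $Q$.

A *frame* is a sequence $f_1,\dots,f_C$ of disjoint swaps applicable to $L$ with $0<v(f_1)\le\dots\le v(f_C)$. There are at most $r^{2C}$ frames. For a frame we define
$$u:=v(f_1),\qquad a:=v(f_1)+\dots+v(f_{20})\ge20u,\qquad F:=\{f_{21},\dots,f_C\}.$$
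We divide $F$ into 499 *packets* of 20 swaps. Every packet $E$ has $v(E)\ge a$.

An item $i\in U_j$ is *free* if it does not occur in the frame and $|v_i-\mu_j|\le u$. Let $\mathcal X$ be the family of selections $X$ that coincide with $L+\{f_1,\dots,f_{20}\}$ on all nonfree items and satisfy
$$a-u<v(X)-\theta\le a. \tag{2}$$
For each frame we shall add $(rP)^{O(1)}$ selections to $Q$ which ensure that
$$w(X+F)>c\qquad\text{for all }X\in\mathcal X. \tag{3}$$

We first show that this suffices. Let $w(T)\le c$, and write $T=L+\{e_1,\dots,e_h\}$ with $v(e_1)\le\dots\le v(e_h)$. By monotonicity, $v(e_i)\ge0$ and $w(e_i)\ge0$. Hence all selections $T_i:=L+\{e_1,\dots,e_i\}$ satisfy $w(T_i)\le c$. In particular $w(L)\le c$, and so $v(L)\le\theta$.

Let $k$ be maximal with $v(T_k)\le\theta$. If $h-k<C$, we are done. Otherwise $e_{k+1},\dots,e_{k+C}$ is a frame. For $i\le k$, the $v$-weights of the two items of $e_i$ enclose the respective $\mu_j$ and differ by at most $u$, so these items are free. Moreover, $v(T_k)\le\theta<v(T_k)+u$. Therefore $T_{k+20}\in\mathcal X$, and (3) gives $w(T_{k+C})>c$, a contradiction.

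From now on we fix a frame with $\mathcal X\ne\emptyset$.

*Step 2: Rounding.* For a power of two $g$, divide each interval $[\mu_j-u,\mu_j+u]$ into $g$ intervals of equal length. This divides the free items of $U_j$ into $g$ *cells*, some of which may be empty. Let $X^g$ arise from $X$ by replacing its items in each cell by the same number of first items of that cell. Then $w(X^g)\le w(X)$.

Choose the smallest power of two $g$ such that
$$v(X)-v(X^g)\le11a\qquad\text{for all }X\in\mathcal X. \tag{4}$$
It exists because $v$ is constant on every cell when $g$ is large.

If $g=1$, then $X^1$ is the same selection for all $X\in\mathcal X$. We put $X^1+F$ into $Q$. By (2), (4) and $v(F)\ge499a$, its $v$-weight exceeds $\theta$. Thus $w(X+F)\ge w(X^1+F)>c$, which is (3). We may therefore assume $g\ge2$.

*Step 3: Rulers.* By the minimality of $g$, we can fix $B\in\mathcal X$ with $v(B)-v(B^{g/2})>11a$. The passage from $B$ to $B^{g/2}$ consists of disjoint swaps $e$ of free items with $w(e)\le0$ and
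$$0\le-v(e)\le\gamma,\qquad\text{where }\gamma:=4u/g\le a/10 .$$
We call $-v(e)$ the *length* of $e$. From the swaps of positive length we form five disjoint sets, the *rulers*, each of total length in $(2a,\,2.1a]$.

We fix a cyclic order on each ruler. We also cut each ruler greedily into *pieces* of length at most $a/2$. All pieces except the last are longer than $0.4a$, so a ruler has at most six pieces.

*Step 4: Groups.* Let $X\in\mathcal X$ and $Y:=X^g$. We partition the change from $B$ to $Y$ into sets of swaps, called *groups*, with three properties:

(a) There are at most $340g$ groups, and each group $E$ has $|v(E)|\le a/2$.

(b) Each group is disjoint from at least one ruler.

(c) Only $(rP)^{O(1)}$ different groups occur as $X$ ranges over $\mathcal X$.

Assign the factor $m_j+1$ to each cell of $U_j$. The product of all factors is $P^g$. Go through the cells in order, and close a *segment* whenever the product of its factors reaches at least $P$. Any remaining cells form a last segment. There are at most $g$ segments, each with product at most $P^2$, and they do not depend on $X$. As $Y$ contains an initial part of each cell, its intersection with a given segment has at most $P^2$ possibilities.

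Pair the $i$th item of $B\setminus Y$ with the $i$th item of $Y\setminus B$. Both are free and belong to the same class, so they form a swap $e$ with $|v(e)|\le2u\le a/10$. A *block* is a maximal run of these swaps whose removed items lie in one segment and whose inserted items lie in one segment. Both segment numbers are nondecreasing in $i$, so there are fewer than $2g$ blocks.

A block is determined by its first and last removed item, its first and last inserted item, and the intersections of $Y$ with its two segments. Hence at most $r^4P^4$ different blocks occur.

Split each block into at most $2\cdot6\cdot6=72$ *lists*, keeping the order of the swaps. Two swaps go into the same list if they agree in the following data:

- whether $v(e)<0$;
- the ruler, if any, in which the removed item occurs;
- the ruler, if any, in which the inserted item occurs.

This yields $K\le144g$ lists, from which we form the groups in two phases.

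The first phase lasts as long as a negative and a nonnegative list are both nonempty. Choose one of each. Remove all of the list whose total $v$-value is smaller in absolute value. From the other list, remove the shortest initial run whose total is at least as large in absolute value. The removed swaps form a group $E$ with $|v(E)|\le a/10$. Each step empties a list, so this phase creates at most $K$ groups.

The remaining swaps are all negative or all nonnegative. By (2) and (4) we have $|v(Y)-v(B)|\le12a$, so their total absolute value is at most $12a+Ka/10$. In the second phase we cut each remaining list greedily into runs of absolute value at most $a/2$, and each run becomes a group. All runs except the last of a list have absolute value greater than $0.4a$. The total number of groups is therefore at most
$$2K+\frac{12+K/10}{0.4}\le324g+30\le340g .$$

This proves (a). A group comes from at most two lists and so meets at most four rulers, which proves (b). Finally, a group consists of at most two runs, and a run is specified by a block, one of its lists and two end points. This proves (c).

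*Step 5: Measuring.* A *probe* is the empty set, a packet, a piece of a ruler, or any of the groups in (c). We put into $Q$ all selections
$$B+E+I,$$
where $E$ is a probe and $I$ is a cyclic interval, possibly empty, of a ruler disjoint from $E$. These are $(rP)^{O(1)}$ selections. One of them is $B$, so (2) gives $w(B)>c$.

For a ruler $R$ let $\rho_R:=w(R)/v(R)\ge0$. We claim that every probe $E$ disjoint from $R$ with $v(E)\ge-a/2$ satisfies
$$w(E)\ \ge\ \rho_R\bigl(\min\{v(E),a\}-2\gamma\bigr). \tag{5}$$

Lay out the swaps of $R$, with their lengths, around a circle of circumference $\lambda:=-v(R)$. Put $x:=v(B)-\theta$ and $y:=x+\min\{v(E),a\}$. By (2), both numbers lie in $(0,\lambda)$.

Let $I$ consist of the swaps contained in a uniformly random arc of length $y$. Let $J$ consist of the swaps that meet a uniformly random arc of length $x$. With probability one, $-v(I)<y$ and $-v(J)\ge x$, so that
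$$v(B+E+I)>\theta\ge v(B+J).$$
Both selections belong to $Q$, and therefore $w(E)>w(J)-w(I)$.

Each swap of $R$ lies in $I$ with probability at least $(y-\gamma)/\lambda$, and in $J$ with probability at most $(x+\gamma)/\lambda$. All these swaps have $w(e)\le0$, and $w(R)=-\rho_R\lambda$. Taking expectations gives
$$w(E)\ge\rho_R(y-\gamma)-\rho_R(x+\gamma),$$
which is (5).

*Step 6: Summation.* Let $R^*$ be a ruler for which $\rho:=\rho_{R^*}$ is largest, and let $\lambda^*>2a$ be its length. For any other ruler $R$, we apply (5) to the at most six pieces of $R^*$ and add the inequalities. This gives $\rho\lambda^*\le\rho_R(\lambda^*+12\gamma)$. Hence every ruler satisfies
$$0\le\rho-\rho_R\le6\rho\gamma/a .$$
Together with (a), (b) and (5), this shows that $w(E)\ge\rho v(E)-5\rho\gamma$ for every group $E$. Summing over the groups that lead from $B$ to $Y$, and using $g\gamma=4u\le a/5$, we obtain
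$$w(Y)-w(B)\ge-12\rho a-1700\rho g\gamma\ge-352\rho a .$$
By (5) with $R=R^*$, every packet has $w$-value at least $0.8\rho a$. Thus $w(F)\ge399\rho a$, and
$$w(X+F)\ge w(Y)+w(F)\ge w(B)>c .$$
This proves (3) and the lemma. $\square$

Now let $(w,c)$ be an unknown monotone pair that is accessible by tests. The algorithm Select forms a hypothesis $(v,\theta)$ and checks it on the family of Lemma 1.

Call two monotone pairs *equivalent* if they agree on all selections. There are $2^{O(r^2)}$ equivalence classes, since at most $2^r$ hyperplanes divide $\mathbb R^{r+1}$ into $2^{O(r^2)}$ faces.

We also use the centerpoint theorem [10, Section 1.4]. For every finite nonempty set $V\subset\mathbb R^D$ there is a point such that each closed halfspace containing it contains at least $|V|/(D+1)$ points of $V$. Such a *centerpoint* lies in the convex hull of $V$.

**Algorithm 1 (Select).**

1. $V:=$ one monotone pair from each equivalence class. [Initialization]
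2. $(v,\theta):=$ a centerpoint of $V$. [Hypothesis]
3. $S:=$ a most profitable selection with $v(S)\le\theta$, if there is one.
4. Test $S$ and all members of $Q(v,\theta)$. [Check]
5. If some answer contradicts $(v,\theta)$, delete all contradicted pairs from $V$ and go to line 2.
6. Return $S$, or report that there is no feasible selection.

**Theorem 1.** *Suppose that the profits within each class differ by at most $\Delta$. Then Select uses $(rP)^{O(1)}$ tests. If a feasible selection exists, it returns one whose profit is within $C\Delta$ of the maximum. Otherwise it reports that none exists.*

**Proof.** Every hypothesis is a convex combination of monotone pairs and hence is monotone.

Suppose that the hypothesis is wrong about a selection $T$. The pairs giving the same wrong answer form an open or closed halfspace containing $(v,\theta)$. In either case they include a closed halfspace containing $(v,\theta)$. So line 5 deletes at least a fraction $1/(r+2)$ of $V$. The representative of $(w,c)$ is never deleted, and therefore there are $O(r^3)$ rounds.

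In the last round all answers agree with the hypothesis, so a returned selection is feasible. By Lemma 1, an optimal selection is fewer than $C$ swaps away from one considered in line 3. Each swap changes the profit by at most $\Delta$. $\square$

## 4. Approximate algorithms for the KP and MinKP

We treat the two versions together. The *greedy order* is by descending $p_i/w_i$ for KP and by ascending $p_i/w_i$ for MinKP. Let $G$ be an initial part of some set of items in greedy order, and let $T$ be any subset of the same set. Comparing $G\setminus T$ with $T\setminus G$ shows that
$$\begin{aligned}p(G)\le p(T)&\ \Rightarrow\ w(G)\le w(T)&&\text{for KP},\\ p(G)\ge p(T)&\ \Rightarrow\ w(G)\ge w(T)&&\text{for MinKP}.\end{aligned} \tag{6}$$
The *$b$-prefix* of a set is its shortest initial part with profit at least $b$, or the whole set if there is no such part.

The number of tests depends on $n$ only through a first estimate of the optimum.

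**Lemma 2.** *A number $z$ with $z^*\le z\le4z^*$ can be found with $O(\log\log n)$ tests for KP and with $O(\log n)$ tests for MinKP.*

**Proof.** For KP, put $b_i:=2^i\max_jp_j$ for $0\le i\le\lceil\log_2n\rceil$. By (1), we have $b_0\le z^*$, and the last of the $b_i$-prefixes of the item set is infeasible. Binary search finds an index $i$ such that the $b_{i+1}$-prefix is infeasible, while $i=0$ or the $b_i$-prefix is feasible. By (6), $b_i\le z^*\le b_{i+1}+b_0\le3b_i$. We take $z:=3b_i$.

For MinKP, let
$$Z:=\{2^ip_j:\ 0\le i\le\lceil\log_2n\rceil,\ 1\le j\le n\}.$$
The most profitable item of an optimal solution shows that $Z$ contains a number $b^*\in[z^*,2z^*)$.

For $b\in Z$, let $G_b$ be the $b$-prefix of $\{j:p_j\le b\}$. Then $p(G_b)\le2b$, and by (6), $G_b$ is feasible whenever $b\ge z^*$. Binary search finds $b\in Z$ such that $G_b$ is feasible and the set belonging to the predecessor of $b$, if there is one, is infeasible. This search does not require feasibility to be monotone in $b$. The predecessor is smaller than $z^*$, so $b\le b^*$. We take $z:=2b$. $\square$

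The algorithm SortTest takes the small items in greedy order and keeps a bounded number of large items. It then calls Select for every possible *profile*, that is, for every vector of numbers of items in the profit classes.

**Algorithm 2 (SortTest).**

1. Find $z$ by Lemma 2. Put $N:=\lceil4(C+3)/\varepsilon\rceil$ and $\Delta:=z/N$. [Initialization]
2. For $i=0,\dots,N$, let $G_i$ be the $i\Delta$-prefix of the items with profit at most $\Delta$. [Small items]
3. Give each item $k$ with $\Delta<p_k\le z$ the type $\lceil Np_k/\Delta\rceil$. Of each type keep the $N$ lightest items for KP and the $N$ heaviest for MinKP, or all if there are fewer. [Large items]
4. For $j=1,\dots,N-1$, let $U_j$ consist of the kept items with profit in $(j\Delta,(j+1)\Delta]$.
5. For every $i$ and every profile $(m_j)$ with $0\le m_j\le|U_j|$ and $\sum_jjm_j\le N$, use Select to complete $G_i$ by a selection to a feasible solution.
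6. Return the best feasible solution found.

In line 5, classes with $m_j=0$ are omitted. If none remains, we simply test $G_i$.

For KP, Select is applied to the constraint $w(S)\le c-w(G_i)$. For MinKP, it is applied to the constraint $-w(S)\le w(G_i)-d$ with profits $-p$. In both cases the sorting by weight provides a monotone numbering, and each test of Select is one test of the original instance.

**Theorem 2.** *For $0<\varepsilon\le1$ and instances satisfying (1), SortTest is $\varepsilon$-approximate. It uses $O(\log\log n)+2^{O(1/\sqrt\varepsilon)}$ tests for KP and $O(\log n)+2^{O(1/\sqrt\varepsilon)}$ tests for MinKP.*

**Proof.** Let $T$ be optimal. Since $p(T)\le z=N\Delta$, it contains no item of profit greater than $z$ and fewer than $N$ large items.

Let $s$ be the profit of its small items. We replace them by $G_i$, where $i=\max\{0,\lfloor s/\Delta\rfloor-1\}$ for KP and $i=\lceil s/\Delta\rceil$ for MinKP. By (6) the solution stays feasible, and its profit changes by at most $2\Delta$.

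Next we replace the large items of each type by equally many lightest (KP) or heaviest (MinKP) items of that type. The solution again stays feasible, and its profit changes by at most $N\cdot\Delta/N=\Delta$. Each type lies within one of the intervals $(j\Delta,(j+1)\Delta]$, so the resulting profile satisfies $\sum_jjm_j\le p(T)/\Delta\le N$.

By Theorem 1, the corresponding call of Select loses at most a further $C\Delta$. The total error is at most
$$(C+3)\Delta\le4(C+3)z^*/N\le\varepsilon z^* .$$

It remains to count the tests. A profile is a partition of an integer not exceeding $N$. An integer $k$ has at most $e^{\pi\sqrt{2k/3}}$ partitions [1, Chapter 14], so there are $2^{O(\sqrt N)}$ profiles.

For a profile $m$, the number $P=\prod_j(m_j+1)$ counts the vectors $m'$ with $0\le m'\le m$. These are themselves profiles, and hence $P=2^{O(\sqrt N)}$. At most $N^3$ large items are kept. By Theorem 1, line 5 therefore uses $2^{O(\sqrt N)}=2^{O(1/\sqrt\varepsilon)}$ tests in total. Adding the tests of Lemma 2 completes the proof. $\square$

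If we run both versions, complement the MinKP solution and keep the better of the two packings, we obtain one solution that is $\varepsilon$-approximate for KP and MinKP simultaneously.

We now show that the bounds of Theorem 2 are tight.

**Theorem 3.** *Let $0<\varepsilon\le1/50$ and $n\ge m:=\lfloor1/\sqrt{2\varepsilon}\rfloor$. Consider a randomized sort-and-test algorithm for KP or for MinKP. Suppose that on every instance with at most $n$ items satisfying (1), it uses at most $t$ tests and is $\varepsilon$-approximate with probability at least $1/2$. Then*
$$t\ge\frac{2^{m-1}}{m^2}-1 .$$
*Moreover, $t\ge\log_2\log_2n-O(1)$ for KP and $t\ge\log_2n-O(1)$ for MinKP.*

**Proof.** We have $m\ge5$. The subsets of $\{1,\dots,m\}$ have at most $m^2$ different sums. So for some $s$, the family $\mathcal H$ of subsets with sum $s$ has at least $2^m/m^2>1$ members. By taking complements we may assume $m(m+1)/4\le s<m(m+1)/2$.

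With $M:=2m^3$ we define, for each $H\in\mathcal H$, the instance
$$p_i=Mi+i^2,\qquad w_i=\begin{cases}Mi,&i\in H,\\ Mi+1,&i\notin H,\end{cases}\qquad c=Ms\qquad(i=1,\dots,m).$$
It satisfies (1). The weights increase strictly, and so do the profits per weight, because
$$\frac{p_i}{w_i}\le\frac{M+i}{M}<\frac{(i+1)(M+i+1)}{M(i+1)+1}\le\frac{p_{i+1}}{w_{i+1}} .$$
Hence the input of the algorithm does not depend on $H$.

The feasible packings are exactly $H$ and the sets with sum at most $s-1$. The latter have profit at most $M(s-1)+m^3\le p(H)-M/2$. The optimal values of both versions are less than $Mm^2$, so $\varepsilon z^*<M/2$. The algorithm must therefore return $H$ for KP, and its complement for MinKP.

Fix the random choices of the algorithm. Answer "feasible" exactly for the packings with sum at most $s-1$, and allow at most $t$ tests. The tests and the output of this run involve at most $t+1$ members of $\mathcal H$. For every other $H$ the answers are correct and the algorithm fails. Averaging over $H$ and the random choices gives $(t+1)/|\mathcal H|\ge1/2$, which is the first bound.

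For the second bound we use the instances
$$\begin{aligned}&\text{KP:}&&p_i=w_i=1,&&c=4^k<n,\\ &\text{MinKP:}&&p_i=w_i=4^i,&&d=4^k,\quad1\le k\le n-1,\end{aligned}$$
where $i=1,\dots,n$. They satisfy (1). Within each series the input is the same for all $k$, and no solution is $\varepsilon$-approximate for two values of $k$. With its random choices fixed, the algorithm has at most $2^t$ different outputs. So $2^t$ is at least half the number of instances, which is $\Theta(\log n)$ for KP and $n-1$ for MinKP. $\square$

We close by comparing the two sortings.

*With the sorting by weight alone*, $n^{O(1)}2^{O(1/\sqrt\varepsilon)}$ tests suffice for either version. Instead of using Lemma 2, we try every $z$ in the set $Z$ from its proof. One of these values lies in $[z^*,2z^*)$. Instead of forming the sets $G_i$, we treat the small items as one further class $U_0$ with $0\le m_0\le n$. This multiplies both $P$ and the number of profiles by at most $n+1$, and the proof of Theorem 2 applies with $r\le n$.

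*With the sorting by profit per weight alone*, no such bound holds. The following is a variant of the bound in [11]. Let $2\le k\le n-2$ and $\varepsilon<1/k$. For a large integer $M$, put $p_i=M+i$ and $K=M+n+1$, and let $H$ be a hidden set of $k$ items.

- For KP, use weight $K$ on $H$, weight $K+1$ elsewhere, and $c=kK$.
- For MinKP, use weight $K+1$ on $H$, weight $K$ elsewhere, and $d=k(K+1)$.

In both cases $p_i/w_i$ increases with $i$, whatever $H$ is. The set $H$ is the only $\varepsilon$-approximate solution, and the feasibility of any other set depends only on its cardinality. As in Theorem 3, at least $\frac12\binom nk-1$ tests are needed. Thus the sorting by weight, which MinGreedy uses only to save time, is the one that makes the exponent of $n$ independent of $\varepsilon$.
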